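# Learning with Long Memory via Extra Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

In online convex optimization with memory, each loss depends on past decisions as well as the current one. Let $G_k$ be its Lipschitz constant in the decision made $k$ rounds earlier. The standard approach charges memory to the learner's movement and gives policy regret of order $\sqrt{T(\sum_kG_k)(\sum_k(k+1)G_k)}$. We prove that the minimax policy regret is $\Theta(\sqrt T\sum_kG_k\sqrt{k+1})$ for every sequence $(G_k)$. Thus memory decaying as $k^{-\alpha}$ permits $O(\sqrt T)$ regret exactly when $\alpha>3/2$, whereas the standard approach needs $\alpha>2$. We also determine how the regret depends on gradient variation, up to constants for linear losses and up to an additive smoothness term otherwise. This yields a gradient-variation bound for online control with adversarial disturbances. Our algorithm treats each past argument of the loss as a separate delay and cancels it with its own amount of extra prediction.

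## 1 Introduction

Decisions often keep affecting the loss long after they are made. Online convex optimization with memory [2, 3] models this effect and underlies online control with adversarial disturbances [4]. Its usual analysis runs a memoryless learner and bounds the influence of a decision made $k$ rounds ago by $k$ one-step movements. This approach extends to unbounded memory [5] and to changing comparators [6, 7, 8]. It is known to be optimal in particular cases, notably finite memory with equal weights [5].

Two questions remain. First, what is the optimal regret for a given profile of memory, such as a power law? Second, can a learner with memory benefit when the losses change slowly? Without memory, smooth losses of gradient variation $V$ allow regret $O(1+\sqrt V)$ [9]. The movement argument loses this benefit, since a learner may move steadily even when its gradients hardly change.

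We answer both questions using an idea of Fujimoto, Abe and Ariu [1]. They showed that, in games, a feedback delay of $m$ rounds is cancelled by weighting the optimistic prediction $m+1$ times. A loss with memory contains many delays at once, and we cancel all of them with one sequence of decisions. Our contributions are the following.

- **The standard learners are suboptimal.** Follow the Regularized Leader (FTRL) suffers $\Omega(T^{2/3})$ regret on a profile whose minimax regret is $O(\sqrt T)$ (Thm. 4). Optimistic FTRL suffers $\Omega(\sqrt T)$ regret with one step of memory and bounded variation (Thm. 5).
- **The minimax regret is determined for every profile.** On any convex body of diameter $D$, it is $\Theta(D\sqrt T\sum_kG_k\sqrt{k+1})$ with universal constants (Cor. 10 and Thm. 11). The algorithm does not need to know the profile.
- **The dependence on gradient variation is determined.** If the gradient in the $k$-th argument has variation $V_k$, that argument costs $D\min\{(k+1)^{3/2}\sqrt{V_k},\,G_k\sqrt{(k+1)T}\}$, up to a smoothness term (Thms. 11 and 12). In online control, the regret is bounded by the variation of the costs and disturbances, with no further dependence on $T$ (Cor. 13).

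**Related works:** A loss that depends on just one past decision amounts to delayed feedback, and the rates in that case are essentially known. Weinberger and Ordentlich [10] interleave copies of a learner. Hsieh et al. [11] obtain variation bounds by enlarging the optimistic step, and Flaspohler et al. [12] treat delay as a form of optimism. What is new here is that the costs of simultaneous delays add up, in both the upper and the lower bound.

In control, Mhaisen and Iosifidis [13] bound regret by the errors of supplied predictions. Goel and Hassibi [14] bound it by the path length of the disturbances, for known quadratic costs. We are not aware of a gradient-variation bound for general smooth, time-varying costs.

Our proof uses the reflected-gradient form of optimism [15], self-tuned step sizes [16], and the negative movement terms of the RVU (Regret bounded by Variation in Utilities) property [17]. Regularizing toward an older iterate is familiar from variance reduction [18, 19].

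## 2 Setting

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with nonempty interior and Euclidean diameter $D$.

### 2.1 Online Learning with Memory

In round $t\in\{1,\dots,T\}$, the learner chooses $x^t\in\mathcal X$. A function $f^t:\mathcal X^{m+1}\to\mathbb R$ is then revealed, and the learner pays $f^t(\mathbf x^t)$, where
$$\mathbf x^t:=(x^t,x^{t-1},\dots,x^{t-m}).$$
We call the argument holding $x^{t-k}$ *slot $k$*. Unbounded memory is the case $m=T-1$. For $t\le0$, we set $x^t=x^1$ and $f^t\equiv0$.

The *unary loss* is $\tilde f^t(x):=f^t(x,\dots,x)$, and the policy regret is
$$\mathrm{Reg}(T):=\sum_{t=1}^Tf^t(\mathbf x^t)-\min_{u\in\mathcal X}\sum_{t=1}^T\tilde f^t(u).$$
As in [3], we assume that $\tilde f^t$ is convex. The function $f^t$ need not be.

**Definition 1 (Profiles).** The losses have *Lipschitz profile* $(G_k)$ if
$$|f^t(\mathbf z)-f^t(\mathbf z')|\le\sum_{k=0}^mG_k\|z_k-z_k'\|\qquad\text{for all }t,\mathbf z,\mathbf z'.$$
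Differentiable losses have *variation profile* $(V_k)$ if, for every slot $k$,
$$\sum_{t=1}^T\sup_{\mathbf z}\|\nabla_kf^t(\mathbf z)-\nabla_kf^{t-1}(\mathbf z)\|^2\le V_k.$$
We allow $V_k=\infty$ and write
$$r_k:=\min\big\{(k+1)^{3/2}\sqrt{V_k},\ G_k\sqrt{(k+1)T}\big\}.$$

Let $\tilde G\le\sum_kG_k$ denote a Lipschitz constant of the unary losses.

### 2.2 Follow the Regularized Leader

**Definition 2 (FTRL on unary losses).** Let $\tilde g^t$ be the subgradient of $\tilde f^t$ at $x^t$ with the smallest norm, so $\|\tilde g^t\|\le\tilde G$. With $\Pi$ the projection onto $\mathcal X$, set
$$x^{t+1}=\Pi\Big(x^1-\eta\sum_{s\le t}\tilde g^s-\eta\,p^t\Big).$$
FTRL takes $p^t=0$, and optimistic FTRL takes $p^t=\tilde g^t$.

FTRL moves by at most $\eta\tilde G$ per round. Up to constants, its regret is therefore at most
$$\frac{D^2}\eta+\eta\tilde G^2T+T\sum_kG_k\min\{k\eta\tilde G,D\}.\tag{1}$$
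Using the first branch of the minimum and tuning $\eta$ gives the standard bound
$$D\sqrt{T\tilde G\Big(\tilde G+\sum_kkG_k\Big)}.\tag{2}$$

## 3 Issue by Memory

Two scalar examples show that the weakness of Eq. (1) lies in the algorithms and not only in their analysis.

**Example 3.** Let $\mathcal X=[-1,1]$, $x^1=0$ and $|b^t|\le1$.

- (a) *Weak, long memory:* $f^t(\mathbf z)=b^tz_0+m^{-1/2}|z_0-z_m|$.
- (b) *One step of memory:* $f^t(z_0,z_1)=b^tz_1$.

In (a), $\sum_kG_k\sqrt{k+1}\le2+\sqrt2$ for every $m$, so Cor. 10 below gives regret $O(\sqrt T)$. The next two theorems are proved in Appendix A.

**Theorem 4 (Slow rate by long memory).** In Exm. 3(a), let $T=q^3$ and $m=q^2$ for a positive even integer $q$. For every $\eta>0$, FTRL has regret at least $T^{2/3}/4$ on some loss sequence.

*Proof Sketch.* A small learning rate reacts too slowly to a constant gradient. A large one can be driven along a triangle wave of half-period $m$. The learner then pays for memory and earns nothing from the trends. ∎

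**Theorem 5 (No benefit from small variation).** In Exm. 3(b), let $T\ge361$. For every $0<\eta\le\sqrt T$, optimistic FTRL has regret at least $\sqrt T/6000$ on some loss sequence with $V_0=0$ and $V_1\le1$.

*Proof Sketch.* A constant gradient costs order $1/\eta$. A slow sinusoid costs about $\frac\eta2\sum_t(b^t)^2$, although its variation is small. ∎

**Interpretation of Thms. 4 and 5:** In [1], delay $m$ and optimistic weight $n$ produce a drift proportional to $m-n+1/2$. The factor $1/2$ in the second sketch is the case $m=n=1$. The first example adds a further requirement: whenever the learner moves over a time scale, it must earn enough at that scale to pay for the movement.

## 4 Algorithm

We first assign a linear loss to each slot.

**Definition 6 (Slot gradients).** Vectors $g_0^t,\dots,g_m^t$ are *slot gradients* of round $t$ if
$$f^t(\mathbf x^t)-\tilde f^t(u)\le\sum_{k=0}^m\langle g_k^t,x^{t-k}-u\rangle\qquad\text{for all }u\in\mathcal X.\tag{3}$$

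If $f^t$ is jointly convex and differentiable, its partial gradients at $\mathbf x^t$ qualify. Slot gradients also exist without these properties.

**Lemma 7 (Linearization).** From $f^t$ and $\mathbf x^t$, the learner can compute slot gradients with $\|g_k^t\|\le G_k$ for $k\ge1$ and $\|g_0^t\|\le\tilde G+\sum_{k\ge1}G_k$.

*Proof.* Let $\mathbf h_k:=(x^t,x^{t-1},\dots,x^{t-k},x^t,\dots,x^t)$. For $k\ge1$, set
$$g_k^t:=\big(f^t(\mathbf h_k)-f^t(\mathbf h_{k-1})\big)\frac{x^{t-k}-x^t}{\|x^{t-k}-x^t\|^2},$$
with $g_k^t=0$ if $x^{t-k}=x^t$. Then $\|g_k^t\|\le G_k$, and telescoping gives
$$f^t(\mathbf x^t)-\tilde f^t(x^t)=\sum_{k\ge1}\langle g_k^t,x^{t-k}-x^t\rangle.\tag{4}$$
Set $g_0^t:=\tilde g^t-\sum_{k\ge1}g_k^t$. Adding $\tilde f^t(x^t)-\tilde f^t(u)\le\langle\tilde g^t,x^t-u\rangle$ to Eq. (4) gives Eq. (3). ∎

The vector $g_k^t$ is feedback about $x^{t-k}$ that arrives $k$ rounds late. We give every slot its own prediction and its own regularizer.

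**Algorithm 8 (Slotwise Weighted Optimism).** Choose any $x^1\in\mathcal X$, and let $g_k^t=0$ for $t\le0$. After round $t$, compute
$$\delta_k^t:=g_k^t-g_k^{t-k-1},\qquad Q_k^t:=\sum_{s=1}^t\|\delta_k^s\|^2,\qquad w_k^t:=\frac2D\sqrt{\frac{Q_k^t}{k+1}}.$$
If $t<T$, choose
$$x^{t+1}\in\arg\min_{x\in\mathcal X}\sum_{k=0}^{\min\{m,\,T-t-1\}}\Big\{\langle g_k^t+\delta_k^t,x\rangle+\frac{w_k^t}2\|x-x^{t-k}\|^2\Big\}.\tag{5}$$

The sum covers the slots that $x^{t+1}$ will occupy before the horizon ends. Given the slot gradients, a round takes one projection and $O(m+1)$ vector operations.

**Interpretation of Algorithm 8:** The linear terms of slot $k$ accumulate to
$$\sum_{s\le t}(g_k^s+\delta_k^s)=\sum_{s\le t}g_k^s+(k+1)\,\bar g_k^t,\qquad\bar g_k^t:=\frac1{k+1}\sum_{s=t-k}^tg_k^s.$$
A slot with delay $k$ thus receives a prediction of weight $k+1$, which is the rule of [1]. We apply this weight to a recent average instead of the latest gradient.

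Slot $k$ also regularizes toward $x^{t-k}$ instead of $x^t$. This controls the displacement over $k+1$ rounds directly, so we never split it into one-step movements.

## 5 Minimax Policy Regret

Algorithm 8 satisfies an RVU-type property with one term per slot (see Appendix B for the full proof).

**Theorem 9 (Slotwise RVU property).** For any slot gradients, Algorithm 8 satisfies
$$\mathrm{Reg}(T)\le\sum_{k=0}^m\Big\{3D\sqrt{(k+1)Q_k^T}-\frac14\sum_{t=1}^{T-k-1}w_k^t\|x^{t+1}-x^{t-k}\|^2\Big\}.$$

*Proof Sketch.* The optimality condition of Eq. (5) is a sum over slots. We add it to Eq. (3) and regroup by slot. In slot $k$, the prediction cancels the delay and leaves the error $-\langle\delta_k^t,x^{t+1}-x^{t-k}\rangle$. The regularizer of the same slot absorbs this error and telescopes along the residue classes modulo $k+1$. ∎

**Corollary 10 (Regret for every profile).** With the slot gradients of Lem. 7,
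$$\mathrm{Reg}(T)\le6D\sqrt T\Big(\tilde G+2\sum_{k\ge1}G_k\sqrt{k+1}\Big)\le18D\sqrt T\sum_{k=0}^mG_k\sqrt{k+1}.$$

*Proof.* Drop the negative terms in Thm. 9, use $Q_k^T\le4T\max_t\|g_k^t\|^2$, and apply Lem. 7. ∎

This bound cannot be improved for any profile (see Appendix C for the full proof).

**Theorem 11 (Matching lower bound).** Let $m\le T-1$, and fix any profiles $(G_k)$ and $(V_k)$. For every randomized learner, there is a fixed sequence of affine losses with these profiles such that
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac D{72}\sum_{k=0}^mr_k.$$
In particular, taking $V_k=\infty$, the minimax regret for the profile $(G_k)$ is $\Theta\big(D\sqrt T\sum_kG_k\sqrt{k+1}\big)$.

*Proof Sketch.* One random walk drives all slots. The gradient in slot $k$ follows the direction that the walk has taken since $x^{t-k}$ was chosen, so the learner's expected loss is zero. Every slot is positively correlated with the endpoint of the walk. The gains of the best fixed decision therefore add across slots. ∎

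**Remark on Cor. 10:** For $G_k=(k+1)^{-\alpha}$, $m=T-1$ and $D=1$, the orders in $T$ are as follows.

| Decay | Best tuning of Eq. (1) | Minimax regret |
|---|---|---|
| $\alpha>2$ | $\sqrt T$ | $\sqrt T$ |
| $3/2<\alpha<2$ | $T^{1/\alpha}$ | $\sqrt T$ |
| $\alpha=3/2$ | $T^{2/3}$ | $\sqrt T\log T$ |
| $1<\alpha<3/2$ | $T^{1/\alpha}$ | $T^{2-\alpha}$ |

Eq. (2) can also exploit the extra knowledge that $\tilde G\ll\sum_kG_k$. Our method can too. Holding each decision for $\tau\le T$ rounds gives
$$\mathrm{Reg}(T)=O\Big(D\sqrt T\Big\{\tilde G\sqrt\tau+\sum_{k\ge1}\frac{kG_k}{\sqrt{\max\{k,\tau\}}}\Big\}\Big).\tag{6}$$
With a suitable $\tau$, this is never worse in order than Eq. (2) when the latter is nontrivial (see Appendix D).

## 6 Gradient-Variation Regret for Smooth Losses

Suppose now that the losses are continuously differentiable and satisfy
$$\|\nabla_kf^t(\mathbf z)-\nabla_kf^t(\mathbf z')\|\le\sum_jL_{kj}\|z_j-z_j'\|.$$
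Put $\Lambda:=\sum_{k,j}(k+j+1)L_{kj}$.

We use slot gradients of the form $g_k^t=\Gamma_k^t(\mathbf x^t)$. For jointly convex losses, take $\Gamma_k^t=\nabla_kf^t$. Otherwise, with $\bar{\mathbf z}:=(z_0,\dots,z_0)$, take
$$\Gamma_k^t(\mathbf z):=\int_0^1\nabla_kf^t\big(\bar{\mathbf z}+s(\mathbf z-\bar{\mathbf z})\big)\,ds\quad(k\ge1),\qquad\Gamma_0^t(\mathbf z):=\nabla\tilde f^t(z_0)-\sum_{k\ge1}\Gamma_k^t(\mathbf z).\tag{7}$$
The fundamental theorem of calculus gives Eq. (4), and Eq. (3) follows as before.

**Theorem 12 (Gradient-variation bound).** With either choice, and without knowing $G_k$, $V_k$ or $L_{kj}$, Algorithm 8 satisfies
$$\mathrm{Reg}(T)\le18D\sum_{k=0}^mr_k+55D^2\Lambda.$$

*Proof Sketch.* The difference $\delta_k^t$ comes from the change in the loss and from displacements over exactly $k+1$ rounds. The first part contributes $r_k$. The second is cancelled by the negative term of slot $k$ in Thm. 9, once $w_k^t$ is large enough. See Appendix E for the full proof. ∎

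**Remark on Thm. 12:** Affine losses have $\Lambda=0$, so their minimax regret is $\Theta(D\sum_kr_k)$ for every pair of profiles. For smooth losses, the bounds match up to the additive term $D^2\Lambda$. We do not claim that this term is optimal.

### 6.1 Application to Online Control

Consider the known system
$$y^{t+1}=Ay^t+Ba^t+\xi^t,\qquad y^1=0,$$
with arbitrary disturbances $\|\xi^t\|\le1$. After choosing the control $a^t$, the learner pays $c^t(y^t,a^t)$ and observes $c^t$ and $y^{t+1}$. Each $c^t$ is convex, has a $\beta$-Lipschitz gradient, and satisfies $\|\nabla c^t(0)\|\le\beta$. We set $c^t\equiv0$ and $\xi^t=0$ for $t\le0$.

Assume $\|A^i\|\le\kappa\rho^i$ for some $\rho\in(0,1)$. This can be arranged by a change of variables whenever a stabilizing controller is known. We compare with the linear controllers $a^t=Ky^t$ in
$$\mathcal K:=\{K:\|K(A+BK)^i\|_F\le\kappa\rho^i\text{ for all }i\ge0\}.$$
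For suitable $\kappa$ and $\rho$, this class contains the strongly stable controllers of [4].

**Corollary 13 (Control with small variation).** There are constants $C$ and $Z$, depending only on $\kappa,\rho,\beta,\|B\|$, such that a controller based on Algorithm 8 has regret against $\mathcal K$ at most $C(1+\sqrt{V_c}+\sqrt{V_\xi})$, where
$$V_c:=\sum_{t=1}^T\sup_{\|z\|\le Z}\|\nabla c^t(z)-\nabla c^{t-1}(z)\|^2,\qquad V_\xi:=\sum_{t=1}^T\|\xi^t-\xi^{t-1}\|^2.$$

*Proof Sketch.* As in [4], let the control be linear in past disturbances. The resulting losses are jointly convex, and their profiles decay geometrically. See Appendix F for the full proof. ∎

The bound is always $O(\sqrt T)$, and it is constant when the two variations are bounded.

## 7 Conclusion

We determined the minimax policy regret of online convex optimization with memory for every Lipschitz profile. We also determined its dependence on gradient variation, up to an additive smoothness term. Extra prediction cancels each slot's delay, and regularization at the same lag keeps the slots from interfering. The lower bound shows that the resulting costs must be added.

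Our results assume full information and Euclidean geometry. The optimal smoothness term, and the minimax rate for a general profile under bandit feedback, are left open.

# Appendix

## A Proofs of Thms. 4 and 5

### A.1 Proof of Thm. 4

If $\eta<1/m$, take $b^t=-1$. Then $x^t\le\min\{1,(t-1)/m\}$, so the regret against $u=1$ is at least $m/2$.

If $\eta\ge1/m$, divide time into $q$ blocks of length $m$. Take $b^t=-1/(\eta m)$ in odd blocks and $b^t=1/(\eta m)$ in even blocks. The projection is inactive, and
$$x^{1+i}=i/m\quad(0\le i\le m),\qquad x^{t+m}=1-x^t\quad(t\ge1),\qquad x^{T+1}=0.$$
Every fixed decision has total loss zero. The learner's linear loss is
$$\sum_tb^tx^t=\frac1\eta\sum_t(x^t-x^{t+1})x^t\ge\frac{(x^1)^2-(x^{T+1})^2}{2\eta}=0.$$
Each block after the first contributes $\sum_{i=0}^{m-1}|2i/m-1|=m/2$ to $\sum_t|x^t-x^{t-m}|$. The regret is therefore at least $(T-m)/(2\sqrt m)\ge m/4=T^{2/3}/4$. ∎

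### A.2 Proof of Thm. 5

If $\eta<T^{-1/2}$, take $b^t=-1$, which has variation $1$. Then $x^{t-1}\le\min\{1,(t-1)/\sqrt T\}$, so the regret against $u=1$ is at least $\sqrt T/2$.

Otherwise, set
$$P:=\lceil18T^{1/4}\eta^{-1/2}\rceil,\qquad\theta:=\frac1{\eta P},\qquad T':=P\lfloor T/P\rfloor.$$
Then $18\le P\le19T^{1/4}\eta^{-1/2}\le T$, $\theta\le1$ and $T'\ge T/2$. Let $b^t=\theta\sin(2\pi t/P)$ for $1\le t\le T'$, and $b^t=0$ otherwise. Write $S^t:=\sum_{s\le t}b^s$ and $\Delta^t:=b^t-b^{t-1}$. We have $S^T=0$, $\sum_t(b^t)^2=\theta^2T'/2$, and
$$V:=\sum_t(\Delta^t)^2\le T'(2\pi\theta/P)^2\le\min\{1,\theta^2T'/8\}.$$

Full periods sum to zero, so $\eta|S^t+b^t|\le\eta\theta P=1$. The projection is therefore inactive, and $x^{t-1}=-\eta(S^{t-1}-\Delta^{t-1})$. Moreover,
$$\sum_tb^tS^{t-1}=-\frac12\sum_t(b^t)^2,\qquad\sum_tb^t\Delta^{t-1}=\sum_tb^{t-1}\Delta^{t-1}+\sum_t\Delta^t\Delta^{t-1}\ge-V.$$
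The inequality uses $b^t\Delta^t\ge\frac12\{(b^t)^2-(b^{t-1})^2\}$ and Cauchy–Schwarz. Every fixed decision has total loss zero, so
$$\mathrm{Reg}(T)\ge\eta\Big(\frac{\theta^2T'}4-V\Big)\ge\frac T{16\eta P^2}\ge\frac{\sqrt T}{16\cdot19^2}.\qquad∎$$

## B Proof of Thm. 9

Fix $u\in\mathcal X$. Put $d_k^t:=x^{t+1}-x^{t-k}$ and
$$E_k^t:=-\langle g_k^t+\delta_k^t,x^{t+1}-u\rangle+\frac{w_k^t}2\Big(\|x^{t-k}-u\|^2-\|x^{t+1}-u\|^2-\|d_k^t\|^2\Big).$$
Expanding the squares shows that $E_k^t=\langle g_k^t+\delta_k^t+w_k^td_k^t,\,u-x^{t+1}\rangle$. By first-order optimality, $\sum_kE_k^t\ge0$, where the sum covers the slots in Eq. (5). Adding these inequalities to Eq. (3) bounds the regret against $u$ by $\sum_kR_k$, where
$$R_k:=\sum_{t=1}^T\langle g_k^t,x^{t-k}-u\rangle+\sum_{t=1}^{T-k-1}E_k^t.$$

Fix $k$, put $n=k+1$, and omit the subscript $k$. All sums below are restricted to $1\le t\le T$. Since $g^t=g^{t-n}+\delta^t$ and $g^t=0$ for $t\le0$,
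$$\sum_t\langle g^t,x^{t-k}-u\rangle=\sum_{t\le T-n}\langle g^t,x^{t+1}-u\rangle+\sum_t\langle\delta^t,x^{t-k}-u\rangle.$$
The first sum on the right cancels the $g^t$ terms of $E^t$. Hence
$$\begin{aligned}R_k={}&\sum_{t>T-n}\langle\delta^t,x^{t-k}-u\rangle+\sum_{t\le T-n}\frac{w^t}2\Big(\|x^{t+1-n}-u\|^2-\|x^{t+1}-u\|^2\Big)\\&+\sum_{t\le T-n}\Big(-\langle\delta^t,d^t\rangle-\frac{w^t}2\|d^t\|^2\Big).\end{aligned}$$

The first sum has at most $n$ terms, so Cauchy–Schwarz bounds it by $D\sqrt{nQ^T}$.

Split the second sum into residue classes of $t$ modulo $n$. The weights are nondecreasing, so summation by parts bounds each class by $w^TD^2/2$. The total is at most $nw^TD^2/2=D\sqrt{nQ^T}$.

In the third sum, a term with $w^t=0$ has $\delta^t=0$ and vanishes. For the other terms, use $-\langle\delta^t,d^t\rangle\le\|\delta^t\|^2/w^t+w^t\|d^t\|^2/4$ together with
$$\sum_{t:\,w^t>0}\frac{\|\delta^t\|^2}{w^t}=\frac{D\sqrt n}2\sum_{t:\,Q^t>0}\frac{Q^t-Q^{t-1}}{\sqrt{Q^t}}\le D\sqrt{nQ^T}.$$

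Thus $R_k\le3D\sqrt{nQ^T}-\frac14\sum_{t\le T-n}w^t\|d^t\|^2$. Summing over $k$ completes the proof. ∎

## C Proof of Thm. 11

We use Sheppard's classical formula: centered, jointly Gaussian variables $X,Y$ with correlation $r$ satisfy $\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\frac2\pi\arcsin r$.

**Step 1: Construction.** Let $\gamma^1,\dots,\gamma^T$ be independent standard Gaussians. For each slot, put
$$q_k:=\lfloor k/2\rfloor+1,\qquad\theta_k:=\min\Big\{G_k,\ \frac{q_k}2\sqrt{V_k/T}\Big\}.$$
Define $\sigma_k^s:=\operatorname{sgn}(\gamma^{s-q_k+1}+\dots+\gamma^s)$ for $s\ge q_k$, and $\sigma_k^s:=0$ for $s<q_k$. Set
$$b_k^t:=\frac{\theta_k}{q_k}\sum_{i=0}^{q_k-1}\sigma_k^{t-i}.$$
Choose $u^\pm\in\mathcal X$ at distance $D$, with midpoint $o$ and direction $e=(u^+-u^-)/D$. The losses are
$$f^t(\mathbf z):=\sum_kb_k^t\langle e,z_k-o\rangle.$$
We have $|b_k^t|\le G_k$ and $|b_k^t-b_k^{t-1}|\le2\theta_k/q_k\le\sqrt{V_k/T}$. Every realization therefore has the required profiles.

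**Step 2: The learner's loss.** The decision $x^{t-k}$ depends only on the learner's randomness and on the variables $\gamma^s$ with $s<t-k$. The coefficient $b_k^t$ has mean zero and depends only on those with $s\ge t-2q_k+2\ge t-k$. The two are independent, so the learner's expected loss is zero.

**Step 3: The comparator's loss.** Let $S:=\sum_{t,k}b_k^t$. One of $u^\pm$ has total loss $-D|S|/2$, so $\mathbb E\,\mathrm{Reg}(T)\ge\frac D2\mathbb E|S|$.

Let $\sigma:=\operatorname{sgn}(\gamma^1+\dots+\gamma^T)$. For $q_k\le s\le T$, Sheppard's formula gives
$$\mathbb E[\sigma\sigma_k^s]=\frac2\pi\arcsin\sqrt{q_k/T}\ge\frac2\pi\sqrt{q_k/T}.$$
The number of such signs in $\sum_tb_k^t$, counted with multiplicity, is
$$\sum_{i=0}^{q_k-1}(T-i-q_k+1)=q_k\Big(T-\frac32(q_k-1)\Big)\ge\frac{q_kT}4,$$
because $2(q_k-1)\le k\le T-1$. Consequently,
$$\mathbb E|S|\ge\mathbb E[\sigma S]\ge\frac1{2\pi}\sum_k\theta_k\sqrt{q_kT}.$$
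Since $q_k\ge(k+1)/2$, we have $\theta_k\sqrt{q_kT}\ge r_k/(4\sqrt2)$. The expected regret is thus at least $D\sum_kr_k/(16\sqrt2\pi)\ge D\sum_kr_k/72$. Some realization of the losses attains at least this average. ∎

## D Proof of Eq. (6)

Treat each block of $\tau$ rounds as one round, whose loss is the sum of the losses in the block. There are at most $2T/\tau$ blocks, and their unary losses are $\tau\tilde G$-Lipschitz.

Within a block, at most $\min\{k,\tau\}$ rounds $t$ have $t-k$ in an earlier block. That block is at most $\lceil k/\tau\rceil$ blocks earlier. The block losses therefore have a Lipschitz profile $(G_j')$ with
$$\sum_{j\ge1}G_j'\sqrt{j+1}\le\sum_{k\ge1}G_k\min\{k,\tau\}\sqrt{k/\tau+2}\le\sqrt{3\tau}\sum_{k\ge1}\frac{kG_k}{\sqrt{\max\{k,\tau\}}}.$$
The first inequality of Cor. 10 now gives Eq. (6).

To recover Eq. (2), take $\tau=1+\lfloor\sum_kkG_k/\tilde G\rfloor$ and use $\max\{k,\tau\}\ge\tau$. If this $\tau$ exceeds $T$, or if $\tilde G=0$, then Eq. (2) is at least $\tilde GDT$, which any constant decision achieves. ∎

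## E Proof of Thm. 12

**Step 1: Dependence on the decisions.** We claim that there are constants $\ell_{kj}$ with
$$\|\Gamma_k^t(\mathbf z)-\Gamma_k^t(\mathbf z')\|\le\sum_j\ell_{kj}\|z_j-z_j'\|,\qquad\sum_{k,j}(k+j+1)\ell_{kj}\le5\Lambda.\tag{A1}$$
For partial gradients, take $\ell_{kj}=L_{kj}$.

For Eq. (7), slot $j$ of the integration point is $(1-s)z_0+sz_j$, and $\nabla\tilde f^t(z_0)=\sum_k\nabla_kf^t(\bar{\mathbf z})$. For $k,j\ge1$, we may therefore take
$$\ell_{kj}=L_{kj},\qquad\ell_{k0}=\sum_{i\ge0}L_{ki},\qquad\ell_{0j}=\sum_{i\ge1}L_{ij},\qquad\ell_{00}=2\sum_{i,i'\ge0}L_{ii'}.$$
These four groups contribute at most $\Lambda$, $\Lambda$, $\Lambda$ and $2\Lambda$ to the sum in Eq. (A1).

**Step 2: Dependence on time.** Define
$$v_k^t:=\sup_{\mathbf z}\|\nabla_kf^t(\mathbf z)-\nabla_kf^{t-1}(\mathbf z)\|,\qquad e_k^t:=\sup_{\mathbf z}\|\Gamma_k^t(\mathbf z)-\Gamma_k^{t-k-1}(\mathbf z)\|,\qquad W_k:=\sum_{t=1}^T(e_k^t)^2.$$
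For $k\ge1$, we have $e_k^t\le\min\{\sum_{i=0}^kv_k^{t-i},2G_k\}$. Minkowski's inequality gives $\sqrt{(k+1)W_k}\le2r_k$.

For slot $0$, we have $e_0^t\le2\sum_kv_k^t$. Since $\sum_t(v_k^t)^2\le\min\{V_k,4G_k^2T\}\le4r_k^2$, it follows that $\sqrt{W_0}\le4\sum_kr_k$. Hence
$$\sum_k\sqrt{(k+1)W_k}\le6\sum_kr_k.\tag{A2}$$

**Step 3: Cancellation within a slot.** Fix $k$. Put $n=k+1$ and $\ell=\sum_j\ell_{kj}$, and use the notation of Appendix B. Slot $j$ of $\mathbf x^t-\mathbf x^{t-n}$ equals $d^{t-j-1}$, so
$$\|\delta^t\|\le e_k^t+\sum_j\ell_{kj}\|d^{t-j-1}\|.$$

Let $t_0$ be the first round with $Q^t>n\ell^2D^2$, or $T+1$ if there is none. Put $H:=\sum_{t=t_0}^{T-n}\|d^t\|^2$. Since $w^t\ge2\ell$ for $t\ge t_0$, the negative term of slot $k$ in Thm. 9 has magnitude at least $\ell H/2$.

As $t$ ranges from $t_0$ to $T$, at most $j+1$ of the indices $t-j-1$ lie below $t_0$, and at most $k$ lie above $T-n$. Thus
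$$\sum_{t=t_0}^T\|d^{t-j-1}\|^2\le H+(k+j+1)D^2.$$
Splitting $Q^T$ at $t_0$ and applying Minkowski's inequality gives
$$\sqrt{Q^T}\le\sqrt n\,\ell D+\sqrt{W_k}+\ell\sqrt H+D\sum_j\ell_{kj}\sqrt{k+j+1}.$$
Using $3D\sqrt{nH}-H/2\le\frac92nD^2$ and $n\le k+j+1$, we obtain
$$3D\sqrt{nQ^T}-\frac{\ell H}2\le3D\sqrt{nW_k}+11D^2\sum_j(k+j+1)\ell_{kj}.$$
Summing over $k$ and applying Thm. 9 with Eqs. (A1) and (A2) completes the proof. ∎

## F Proof of Cor. 13

**Step 1: Decisions.** Put $\phi:=(1-\rho)^{-1/2}$. Let $\mathcal X$ be the ball of radius $\kappa\phi$ in the space of matrix sequences $x=(M_0,\dots,M_{T-1})$, with $\|x\|^2=\sum_i\|M_i\|_F^2$. The controller plays $a^t=\Phi^tx^t$, where
$$\Phi^tx:=\sum_{i=0}^{T-1}\rho^{i/2}M_i\,\xi^{t-1-i}.$$
Past disturbances can be computed from the observed states. We have $\Phi^t=0$ for $t\le1$, and Cauchy–Schwarz gives
$$\|\Phi^t\|\le\phi,\qquad\sum_{t=1}^T\|\Phi^t-\Phi^{t-1}\|^2\le\phi^2V_\xi.\tag{A3}$$

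A controller $K\in\mathcal K$ plays $\sum_iK(A+BK)^i\xi^{t-1-i}$. It is therefore reproduced exactly by the fixed decision $M_i=\rho^{-i/2}K(A+BK)^i$, which lies in $\mathcal X$.

**Step 2: Losses.** Define $\Psi_0a:=(0,a)$ and $\Psi_ka:=(A^{k-1}Ba,0)$ for $k\ge1$. Their norms are at most $\psi_0:=1$ and $\psi_k:=\kappa\|B\|\rho^{k-1}$. Set
$$\zeta^t(\mathbf z):=\Big(\sum_{i\ge0}A^i\xi^{t-1-i},\,0\Big)+\sum_{k=0}^{T-1}\Psi_k\Phi^{t-k}z_k,\qquad f^t:=c^t\circ\zeta^t.$$
Then $(y^t,a^t)=\zeta^t(\mathbf x^t)$, and $f^t$ is jointly convex. By Step 1, the regret against $\mathcal K$ is at most the policy regret for these losses.

All values of $\zeta^t$ have norm at most
$$Z:=\frac\kappa{1-\rho}+\kappa\phi^2\sum_{k\ge0}\psi_k.$$
On the ball of this radius, $\|\nabla c^t\|\le G:=\beta(1+Z)$.

**Step 3: Profiles.** Since $\nabla_kf^t=(\Psi_k\Phi^{t-k})^\top\nabla c^t(\zeta^t)$, we may take $G_k=G\phi\psi_k$ and $L_{kj}=\beta\phi^2\psi_k\psi_j$. Moreover,
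$$\begin{aligned}\sup_{\mathbf z}\|\nabla_kf^t-\nabla_kf^{t-1}\|&\le\psi_k\Big\{G\|\Phi^{t-k}-\Phi^{t-k-1}\|+\phi\sup_{\|z\|\le Z}\|\nabla c^t(z)-\nabla c^{t-1}(z)\|+\phi\beta\sup_{\mathbf z}\|\zeta^t-\zeta^{t-1}\|\Big\},\\\sup_{\mathbf z}\|\zeta^t-\zeta^{t-1}\|&\le\sum_i\kappa\rho^i\|\xi^{t-1-i}-\xi^{t-2-i}\|+\kappa\phi\sum_j\psi_j\|\Phi^{t-j}-\Phi^{t-j-1}\|.\end{aligned}$$
By Minkowski's inequality and Eq. (A3), the second line has $\ell_2$ norm over $t$ at most $Z\sqrt{V_\xi}$. We may thus take
$$\sqrt{V_k}=\phi\psi_k\Big(\sqrt{V_c}+(G+\beta Z)\sqrt{V_\xi}\Big).$$

The sequence $\psi_k$ decays geometrically. Hence $D$, $\Lambda$ and $\sum_k(k+1)^{3/2}\psi_k$ are bounded in terms of $\kappa,\rho,\beta,\|B\|$ alone, and Thm. 12 gives the claim. ∎
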